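# Learning a Nonexpansive Autoregression Before It Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the map $r$ of the autoregression $\eta_{t+1}=r(\eta_t)+\zeta_{t+1}$ from one stationary trajectory of length $T$, measuring the error under the invariant distribution. The noise is Gaussian and $r$ is only assumed nonexpansive, so the forgetting time $\tau$ of the chain may be arbitrarily large. In dimension one, the minimax risk over all such maps is of exact order $T^{-1/2}$, with no dependence on $\tau$. For given $\tau$ it passes, up to logarithms, through three regimes: $T^{-1/2}$, $\sqrt\tau/T$ and $T^{-2/3}$. In every dimension $p\ge2$ there is no uniform rate, and the transition kernel can be estimated consistently if and only if $T/\tau\to\infty$. Both positive results rest on the fact that a nonexpansive map can mix slowly only by being nearly rigid.

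## 1 Introduction

This paper concerns the functional autoregressive model
$$\eta_{t+1}=r(\eta_t)+\zeta_{t+1},\qquad \eta_t\in\mathbf R^p, \tag{1}$$
with an unknown nonexpansive map $r$. Gradient descent on a smooth convex function, with a stable stepsize and additive noise, is an example. Given $\eta_0,\dots,\eta_T$, we want to approximate $r$ under the invariant distribution $\pi$.

Fort, Juditsky and Liang [1, Section 4.2] treat this problem by Stochastic Mirror Descent over a dictionary. One of their hypotheses, F2b, asks that $r$ be nonexpansive and contract strictly on compact sets. Together with a drift condition, it gives geometric forgetting with some half-life $s_*$. Their bound [1, Proposition 4.2] requires $T$ to exceed $s_*$ and contains the term $s_*/T$, up to logarithms. But the hypotheses are qualitative, and $s_*$ is unbounded over the maps that satisfy them. We ask: *must one wait for a nonexpansive autoregression to mix in order to learn it?*

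Earlier work suggests that one must, because a short trajectory misses most of the mass of $\pi$. Classical results [2, 3] recover regression rates with the stability properties of the chain held fixed. The bounds of [4] deteriorate as the contraction factor approaches one, and those of [5, 6] move the mixing time into a burn-in period. The results free of mixing that we know of assume linear dynamics [7], assess the estimate only where the trajectory has been [8, 9], or change the loss to a divergence rate on a finite state space [10].

We show that the answer depends on the dimension. For $p=1$ no waiting is needed. One estimator has squared $L^2(\pi)$ error $O_P(T^{-1/2})$ uniformly over all nonexpansive maps, and this order is optimal. When $T$ exceeds the forgetting time $\tau$, dependence costs $\sqrt\tau/T$ instead of $\tau/T$. To our knowledge, this is the first $L^2(\pi)$ rate for a nonparametric class of autoregressions that is uniform in the mixing time.

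For $p\ge2$ one must wait, but a large constant multiple of $\tau$ is enough. This holds although $\pi$ may be spread over about $\tau^{p/2}$ unit cubes.

The proofs borrow the coupling behind Wang's Harnack inequality [11], whose discrete-time form is used in [12, 13]. They also use multiscale confidence bounds for monotone functions [14] and Minty's view of a monotone graph as a Lipschitz surface [15]. The main new ingredients are Propositions 3.1 and 4.1.

**Organization.** Section 2 states the problem and identifies the forgetting time. Sections 3 and 4 treat scalar and vector autoregressions. The proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathsf P$ for the transition kernel of (1), $\pi(g)=\int g\,d\pi$, and $\eta$ for a variable with law $\pi$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are absolute, except in Section 4 and Appendix C, where they may depend on $p$.

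## 2 Estimation Problem

We make two assumptions.

**A1.** The $\zeta_t$ are i.i.d. $N(0,I_p)$ and independent of $\eta_0$, and $|r(u)-r(v)|\le|u-v|$ for all $u,v$.

**A2.** The chain has an invariant distribution $\pi$ with $W^2:=\mathbf E|\eta-\mathbf E\eta|^2<\infty$, and $\eta_0\sim\pi$.

The distribution $\pi$ is unique, it has a positive density bounded by one, and $W^2\ge p$. Other noise levels follow by scaling. The stationary variance $W^2$ controls the speed of forgetting.

**Lemma 2.1.** *Let $s=\lceil36W^2\rceil$ and $V(u)=\exp\{|u-\mathbf E\eta|/(20W)\}$. Then $\pi(V)\lesssim1$. Moreover, for an absolute $c_0>0$, all $k\ge0$ and all $|g|\le V$,*
$$|\mathsf P^{ks}g(u)-\pi(g)|\lesssim e^{-c_0k}V(u).$$

Let $\mathcal R_p(\tau)$ be the set of maps satisfying A1–A2 with $W^2\le\tau$, and let $\mathcal R_p(\infty)$ be the union of these sets. We use the losses
$$\mathcal H(f)=\int\min\{1,|f-r|^2\}\,d\pi\ \le\ \mathcal L(f)=\min\Big\{1,\int|f-r|^2d\pi\Big\}$$
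and the minimax risk
$$\mathfrak R_p(T,\tau)=\inf_{\widehat r}\sup_{r\in\mathcal R_p(\tau)}\mathbf E\,\mathcal H(\widehat r).$$

**Remarks.**

1. The forgetting time is of order exactly $W^2$ for fixed $p$. Two copies of the chain started at the same point with independent noises satisfy $\mathbf E|\eta_t-\eta_t'|^2\le2pt$. Hence $\eta_0$ explains at least half of the variance of $\eta_t$ up to time $W^2/(2p)$. A contraction with factor $\rho$ has $W^2\le p/(1-\rho^2)$.

2. A bound on $\mathbf E\mathcal L$ controls the ordinary $L^2(\pi)$ error in probability. The loss $\mathcal H$ is equivalent to the $\pi$-averaged squared Hellinger distance between transition kernels.

3. Some truncation is necessary. The scalar maps $\pm\rho u$ have the same $\pi$ and are at squared $L^2(\pi)$ distance $4\rho^2W^2$. Both trajectory densities exceed $c_T/W$ on the unit cube, where $c_T>0$ depends only on $T$. Letting $\rho\to1$ shows that the untruncated expected minimax risk is infinite.

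## 3 Scalar Autoregression

For a general bounded $f$, the variance of $\sum_{t<T}f(\eta_t)$ can be of order $T\min\{T,W^2\}$. This inflation does not occur for functions dominated by the nonrigid part of $r$.

**Proposition 3.1.** *For every $r\in\mathcal R_1(\infty)$ there is an isometry $\iota$ of the line such that $\int|r-\iota|^2d\pi\lesssim1/W$ and*
$$\operatorname{Var}\Big(\sum_{t<T}f(\eta_t)\Big)\lesssim T$$
*for all $T$ and all measurable $f$ with $|f|\le|r-\iota|$.*

**The estimator.** For either sign $\epsilon=\pm1$, the function $u-\epsilon r(u)$ is nondecreasing. We observe it at $\eta_t$, with noise, through $Y_t=\eta_t-\epsilon\eta_{t+1}$, $0\le t<T$. We estimate it by the mean $\overline Y$ of the $Y_t$, except where the data rule out that value.

Let $\Lambda=16\ln T$. Consider the intervals $I=[a,b)$ whose endpoints belong to $\eta_0+T^{-2}\mathbf Z$ and lie within $3T$ of $\eta_0$. Let $N_I$ be the number of $t<T$ with $\eta_t\in I$, and let $\overline Y_I$ be the mean of the corresponding $Y_t$. Using only intervals with $N_I\ge1$, set
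$$\underline B(u)=\sup_{I\subset(-\infty,u]}\Big(\overline Y_I-\sqrt{\Lambda/N_I}\Big),\qquad \overline B(u)=\inf_{I\subset[u,\infty)}\Big(\overline Y_I+\sqrt{\Lambda/N_I}\Big),$$
$$\widehat r_\epsilon(u)=\epsilon\big(u-\operatorname{median}\{\underline B(u),\overline Y,\overline B(u)\}\big).$$
Take $\widehat\epsilon=1$ if at least half of the increments satisfy $|\eta_{t+1}-\eta_t|\le3$, and $\widehat\epsilon=-1$ otherwise. The estimate is $\widehat r=\widehat r_{\widehat\epsilon}$. It does not use $W$, and it is computable in time polynomial in $T$.

**Proposition 3.2.** *For all $r\in\mathcal R_1(\infty)$ and $T\ge2$,*
$$\mathbf E\,\mathcal L(\widehat r)\lesssim\Big(\frac{\ln T}{T}\Big)^{2/3}+\min\Big\{\frac1{\sqrt T},\ \frac{W\ln^5T}{T}\Big\}.$$

**Proposition 3.3.** *For all $T\ge2$ and $4\le\tau\le\infty$,*
$$\mathfrak R_1(T,\tau)\gtrsim T^{-2/3}+\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt\tau}{T}\Big\}.$$

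The three propositions are proved in Appendix B. The last two give the following.

**Corollary 3.1.** *The minimax risk over $\mathcal R_1(\infty)$ is of order $T^{-1/2}$, for both $\mathcal H$ and $\mathcal L$.*

**Remarks.** For given $\tau$ there are three regimes, with the following minimax risks up to logarithms.

| Number of observations | Risk |
|---|---|
| $T\le\tau$ | $T^{-1/2}$ |
| $\tau\le T\le\tau^{3/2}$ | $\sqrt\tau/T$ |
| $T\ge\tau^{3/2}$ | $T^{-2/3}$ |

Accuracy $\upsilon$ therefore takes $\upsilon^{-3/2}+\min\{\upsilon^{-2},\sqrt\tau/\upsilon\}$ observations, up to powers of $\ln(1/\upsilon)$.

A random walk confined between two walls at distance $W$ explains the exponent $1/2$. It needs about $W^2$ steps to find a wall, but the wall affects $r$ only on a set of $\pi$-mass about $1/W$. The hardest case is $W\asymp\sqrt T$.

## 4 Vector Autoregression

For $p\ge2$, a slow coordinate can drive a fast one, and closeness to an isometry is lost. What survives is a bound on the complexity of $r$ that does not depend on $W$.

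Let $\mathcal F_N$ be the class of maps specified by $N$ polynomials $Q_i$ of degree at most two and $N+1$ affine maps $A_i$. The value at $u$ is $A_i(u)$ for the first $i$ with $Q_i(u)\le0$. If there is no such $i$, the value is $A_{N+1}(u)$.

**Proposition 4.1.** *For all $r\in\mathcal R_p(\infty)$ and $N\ge1$, one has $\inf_{f\in\mathcal F_N}\mathcal H(f)\lesssim N^{-1/(2p)}$.*

**Proposition 4.2.** *Let $p\ge2$, $4p\le\tau<\infty$ and $n=2+T/\tau$. Then*
$$\frac1{n\ln^2n}\ \lesssim\ \mathfrak R_p(T,\tau)\ \lesssim\ \Big(\frac{\ln^3n}{n}\Big)^{1/(2p+1)}.$$
*For $p\ge5$, one also has $\mathfrak R_p(T,\tau)\gtrsim n^{-2/(p-3)}$.*

The proofs are in Appendix C.

**Corollary 4.1.** *Let $p\ge2$ and $\tau_T\ge4p$. Then $\mathfrak R_p(T,\tau_T)\to0$ if and only if $T/\tau_T\to\infty$. In particular, $\inf_T\mathfrak R_p(T,\infty)>0$.*

**Remarks.** The threshold contains no factor $\ln\tau$. When $p\ge3$ and $\tau\ll T\ll\tau^{p/2}$, most of $\pi$ can lie far from every observation, so Lipschitz continuity alone would not give consistency.

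We have not determined the optimal exponent of $n$. For $p\ge2$ the upper bound is proved only for $\mathcal H$, and its estimator uses $\tau$ and is not claimed to be computationally efficient.

## Appendix A. Proof of Lemma 2.1

In all upper bounds we translate the state space so that $\mathbf E\eta=0$, and hence $\mathbf Er(\eta)=0$. Our estimators are translation equivariant. Put $q(u)=|u|^2-|r(u)|^2$. Stationarity, and the inequality $|r(u)-r(v)|^2\le|u-v|^2$ averaged over $v\sim\pi$, give
$$\pi(q)=p,\qquad q\ge-p. \tag{2}$$

**1°.** We first show that, for $g\ge0$,
$$(\mathsf P^sg(u))^2\le e^{|u-v|^2/s}\,\mathsf P^sg^2(v). \tag{3}$$
Start $\eta_t$ at $u$. Put $\eta_0'=v$ and $\eta'_{t+1}=r(\eta'_t)+\zeta_{t+1}+h_t$, where $h_t$ is the vector $r(\eta_t)-r(\eta'_t)$ shortened, if necessary, to length $|u-v|/s$. Nonexpansiveness gives $\eta_s'=\eta_s$.

Under the probability with density
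$$R=\exp\Big(-\sum_{t<s}\big(\langle h_t,\zeta_{t+1}\rangle+|h_t|^2/2\big)\Big),$$
the process $\eta'$ is the chain started at $v$. Since $\mathbf ER^{-1}\le e^{|u-v|^2/s}$, the Cauchy–Schwarz inequality proves (3).

**2°.** Let $|u|\le4W$ and apply (3) to $g=|\cdot|$. Averaging over the set $\{|v|\le2W\}$, which has $\pi$-mass at least $3/4$, gives $\mathbf E_u|\eta_s|\le\sqrt{4e/3}\,W\le2W$. For $|u|>4W$, compare with the chain started at $4Wu/|u|$ and driven by the same noise. In both cases,
$$\mathbf E_u|\eta_s|\le\max\{|u|-2W,\,2W\}.$$
The variable $|\eta_s|$ is a $\sqrt s$-Lipschitz function of the noises, and $s\le37W^2$. Gaussian concentration therefore yields
$$\mathsf P^sV(u)\le\exp\Big(\frac{\mathbf E_u|\eta_s|}{20W}+\frac{37}{800}\Big)\le e^{-1/20}V(u)+2 .$$

**3°.** We use Harris' theorem in the following form [16, Section 18.4]. Suppose that $\mathsf QV\le\gamma V+K$ with $V\ge1$ and $\gamma<1$. Suppose also that $\|\mathsf Q(u,\cdot)-\mathsf Q(v,\cdot)\|_{\rm TV}\le1-a$ for some $a>0$ whenever $V(u),V(v)\le4K/(1-\gamma)$. Then $\pi(V)\le K/(1-\gamma)$, and $|\mathsf Q^kg-\pi(g)|\le Ce^{-ck}V$ for $|g|\le V$, with constants depending only on $\gamma,K,a$.

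Applied to indicators, (3) bounds this total variation distance for $\mathsf Q=\mathsf P^s$ by $1-\frac12e^{-|u-v|^2/s}$. The hypotheses thus hold with absolute constants. ∎

## Appendix B. Proofs for Section 3

The functions $\beta_\pm(u)=u\mp r(u)$ are nondecreasing and $2$-Lipschitz, and have $\pi$-mean zero. They satisfy $\beta_++\beta_-=2u$ and $\beta_+\beta_-=q$. Set
$$w(u)=W+u^2/W,\qquad k(u)=1+\lceil|u|/(20c_0W)\rceil .$$
Then $e^{-c_0k(u)}V(u)\le1$ and $sk(u)\lesssim W^2+W|u|$.

**Lemma B.1.** *Let $W_0$ be a sufficiently large absolute constant. The function $\beta=\beta_\epsilon$ satisfies the following bounds for at least one sign $\epsilon$, and for both signs if $W<W_0$:*
$$\sum_{t<sk(u)}\mathsf P^t|\beta|(u)\lesssim w(u), \tag{4}$$
$$\pi(|\beta|>v)\lesssim e^{-cv}/W\quad(v\ge1), \tag{5}$$
$$\int(|\beta|+\beta^4)\,w\,d\pi\lesssim1. \tag{6}$$
*For $W\ge W_0$, the constants do not depend on the choice of $W_0$.*

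**Proof.** Suppose that $W<W_0$. The function $\mathsf P^t|\beta|$ is $2$-Lipschitz and has bounded $\pi$-mean, so $\mathsf P^t|\beta|(u)\lesssim1+|u|$ for all $t\ge0$. This gives (4), and with $\pi(V)\lesssim1$ it gives (5) and (6). From now on let $W\ge W_0$.

**1°.** Lemma 2.1 gives $\mathbf E\eta^4\lesssim W^4$, so $\mathbf E|\eta|\gtrsim W$ by Hölder's inequality. Choose $\epsilon$ so that $\alpha=\beta_{-\epsilon}$ satisfies $\pi(|\alpha|)\ge\mathbf E|\eta|$. We have $\pi(\alpha)=0$ and $\pi(\alpha^2)\le4W^2$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ such that each of the half-lines
$$[u_+,\infty)=\{\alpha\ge c_1W\},\qquad(-\infty,u_-]=\{\alpha\le-c_1W\}$$
has mass at least $c_1$.

On these half-lines, (2) gives $|\beta|=|q|/|\alpha|\le(q+2)/(c_1W)$. Integrating over them and using monotonicity, we get $\beta(u_+)\le3/(c_1^2W)$ and $\beta(u_-)\ge-3/(c_1^2W)$. Hence $|\beta|\lesssim1/W$ on $[u_-,u_+]$, and
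$$|\beta|\lesssim(q+2)/W\ \text{ on }\mathbf R,\qquad \pi(|\beta|)\lesssim1/W. \tag{7}$$
Since $2u_\pm=\pm c_1W+\beta(u_\pm)$, we also have $|\beta|\le1$ on $[-18,18]$ when $W_0$ is large.

The identity $\mathbf E_u\eta_{t+1}^2=\mathbf E_u\eta_t^2-\mathsf P^tq(u)+1$ gives $\sum_{t<m}\mathsf P^tq(u)\le m+u^2$. Together with (7), this proves (4).

**2°.** Put $a=18$, $K_0=\{|\beta|\le a\}$ and $K=K_0\cap\epsilon K_0$. The set $K$ is a closed interval with possibly infinite endpoints $k_-\le-a$ and $k_+\ge a$. Let $d(u)=\operatorname{dist}(u,K)$. Since $\epsilon K=K$, we have $d(r(u))=d(u-\beta(u))$. We claim that
$$d(r(u))\le d(u)+1\ \text{ for all }u,\qquad d(r(u))\le(d(u)-a)_+\ \text{ for }u\notin K_0. \tag{8}$$

By symmetry, take $u\ge0$. Then $\beta(u)\ge-1$, and $\beta(u)>a$ if $u\notin K_0$. This proves (8) unless $u-\beta(u)<k_-$. That cannot happen for $u\le k_+$, where $\beta(u)\le a$. For $u>k_+$, nonexpansiveness gives
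$$u-\beta(u)\ge k_+-\beta(k_+)-d(u)\ge-d(u).$$
Thus $k_--(u-\beta(u))\le d(u)-a$, and (8) holds in this case too.

For $z\ge0$, let $G(z)=\pi(d>z)$, $H(z)=\pi(\{d>z\}\setminus K_0)$ and $g=(d-z)_+$. For every real $y$, one has $\mathbf E(y+\zeta_1)_+-y_+\le\Pr(y+\zeta_1>0)$. Applying this at each end of $K+[-z,z]$ and using stationarity gives
$$\mathbf E[g(\eta)-g(r(\eta))]\le G(z).$$
By (8), the integrand is at least $a$ on $\{d>z+a\}\setminus K_0$. Everywhere it is at least $-\mathbf 1\{d(r(\eta))>z\}$. The last event has probability at most $2G(z)$, because the next noise points outward with probability $1/2$. Therefore $aH(z+a)\le3G(z)$.

Now suppose that $u\in K_0$ and $d(u)>z+2a$. Then $\epsilon=-1$, and $K$ and $K_0$ share their endpoint on the side opposite to $u$. The point $r(u)=-u+\beta(u)$ lies on that side, at distance more than $z+a$ from $K$. With probability at least $1/2$, the next state is in $\{d>z+a\}\setminus K_0$. Consequently,
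$$G(z+2a)\le3H(z+a)\le G(z)/2 .$$
By (7), $G(2a)\le3H(a)\lesssim1/W$. Iterating and using $|\beta|\le a+2d$ proves (5) for $v\ge5a$. Smaller $v$ are covered by (7).

**3°.** We have $u^6-r^6=q\,(u^4+u^2r^2+r^4)$. By stationarity,
$$\mathbf E[\eta^6-r(\eta)^6]=15\pi(r^4)+45\pi(r^2)+15\lesssim W^4.$$
Since $q+2>0$, it follows that $\int(q+2)u^4d\pi\lesssim W^4$. Then (7) gives $\pi(|\beta|w^2)\lesssim W$. For $j=1$ and $j=4$, the bounds (5) and (7) yield
$$\pi(|\beta|^jw)^2\le\pi(|\beta|^{2j-1})\,\pi(|\beta|w^2)\lesssim1,$$
which is (6). ∎

### B.1 Proof of Proposition 3.1

Take $\epsilon$ as in Lemma B.1 and $\iota(u)=\epsilon u$, so that $|r-\iota|=|\beta|$. Since $w\ge W$, the bound (6) gives $\pi(|\beta|+\beta^2)\lesssim1/W$.

Let $|f|\le|\beta|$. We claim that, for all $m$,
$$\Big|\sum_{t<m}\big(\mathsf P^tf(u)-\pi(f)\big)\Big|\lesssim w(u).$$
The terms with $t<sk(u)$ are controlled by (4) and by $sk(u)\pi(|\beta|)\lesssim w(u)$.

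Split the other terms into blocks of length $s$, the last one possibly shorter. Block $k$ equals $\mathsf P^{ks}g(u)-\pi(g)$, where $g=\sum_{t<j}\mathsf P^tf$ for some $j\le s$. By (4), $|g|\lesssim w\lesssim WV$. Lemma 2.1 bounds the total over $k\ge k(u)$ by $CWe^{-c_0k(u)}V(u)\le CW$. This proves the claim.

Expanding the variance into covariances, we obtain
$$\operatorname{Var}\Big(\sum_{t<T}f(\eta_t)\Big)\le2\sum_{m=1}^T\int f\sum_{t<m}(\mathsf P^tf-\pi(f))\,d\pi\lesssim T\int|f|\,w\,d\pi. \tag{9}$$
It remains to apply (6). ∎

### B.2 Proof of Proposition 3.2

**1°. The sign.** Let $W\ge W_0$, and let $\epsilon$ be the sign found in Lemma B.1. We show that
$$\Pr(\widehat\epsilon\ne\epsilon)\lesssim\min\{T^{-1/2},W/T\}. \tag{10}$$
Set $A_1=\{|\beta|>1\}$ and $A_2=\{u:|u|\le3,\ |r(u)|\le3\}$. The function $y\mapsto\mathbf E|y+\zeta_1|-|y|$ is nonnegative, and it is bounded away from zero on $[-3,3]$. Hence
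$$\pi(A_2)\lesssim\mathbf E|\eta|-\mathbf E|r(\eta)|\le\pi(|\beta|).$$
Both sets thus have mass $\lesssim1/W$, which is at most $1/16$ when $W_0$ is large.

Outside an event of probability $O(1/T)$, fewer than $T/4$ of the noises exceed $2$ in absolute value. Recall that $\eta_{t+1}-\eta_t=\zeta_{t+1}-\beta_+(\eta_t)$. If $\epsilon=1$, a wrong decision then requires at least $T/4$ visits to $A_1$. If $\epsilon=-1$, it requires at least $T/4$ visits to $\{|\beta_+|\le5\}$, a subset of $A_1\cup A_2$. In both cases $N_{A_i}\ge T/8$ for some $i$.

By Markov's inequality, this has probability $\lesssim1/W$. Also, (9) gives $\operatorname{Var}N_{A_1}\lesssim T$. Since $V\lesssim1$ on $A_2$, Lemma 2.1 gives $\operatorname{Var}N_{A_2}\lesssim T\pi(A_2)s\lesssim TW$. By Chebyshev's inequality, the probability is also $\lesssim W/T$. This proves (10).

As $\mathcal L\le1$, it now suffices to bound $\mathbf E\mathcal L(\widehat r_\epsilon)$ for a fixed sign satisfying (4)–(6).

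**2°. The confidence bounds.** Conditionally on $\eta_0$, the noises that follow successive visits to a grid interval are i.i.d. standard normal. There are at most $49T^6$ intervals and $T$ possible values of $N_I$. By a union bound, with probability $1-O(1/T)$ the noise part of every $\overline Y_I$ is at most $\sqrt{\Lambda/N_I}$ in absolute value. We work on this event, where $\underline B\le\beta\le\overline B$.

Put $e=|\operatorname{median}\{\underline B,0,\overline B\}-\beta|$. Then $|\widehat r_\epsilon-r|\le e+|\overline Y|$, and $\mathbf E\overline Y^2\lesssim1/T$ by (9) and (6). Moreover $e\le|\beta|$, so $\pi(e^2)\lesssim1/W$. This settles the case $W\ge\sqrt T$.

Let $W<\sqrt T$. By Lemma 2.1, we may also assume that all $|\eta_t|\le T$, at a further cost $O(1/T)$. Call the resulting event $\Omega$. By (5), the set $\{|\beta|>v_T\}$ with $v_T=C\ln T$ contributes $O(1/T)$ to $\pi(e^2)$. By symmetry, it remains to treat $\{0\le\beta\le v_T\}$, where $e=\min\{\beta,\beta-\underline B\}$.

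**3°. Level sets.** Let $\delta_0=(\Lambda/T)^{1/3}$, and let $\delta$ range over the numbers $2^i\delta_0\le v_T$, $i\ge0$. For $1\le j\le v_T/\delta$, define
$$I_j=\{j\delta<\beta\le(j+1)\delta\},\qquad M_{\delta,j}=\pi(I_j\cap\{e>3\delta\}).$$
Then
$$\int_{0\le\beta\le v_T}e^2d\pi\lesssim\delta_0^2+\sum_\delta\delta^2\sum_jM_{\delta,j}. \tag{11}$$

Put $m_\delta=8\Lambda/(T\delta^2)$, and note that $m_\delta\gtrsim T^{-2}$. For $m_\delta\le m\le\pi(I_j)$, let $J$ be the leftmost part of the interval $I_j$ with $\pi(J)=m$.

Suppose that $N_J\ge Tm/2$. Let $I$ be the smallest grid interval containing the observations in $J$. Then $N_I\ge4\Lambda/\delta^2$, and $\beta\ge j\delta-2T^{-2}\ge(j-1)\delta$ on $I$. On $\Omega$, therefore, $\underline B\ge(j-2)\delta$ to the right of $I$. It follows that $M_{\delta,j}\le m+T^{-2}$.

To bound the probability that $N_J<Tm/2$, apply Chebyshev's inequality and (9) with $f=j\delta\mathbf 1_J$. Integrating over $m$ gives
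$$\mathbf E[M_{\delta,j};\Omega]\lesssim\min\{\pi(I_j),m_\delta\}+D_{\delta,j},$$
where
$$D_{\delta,j}=\int_{[m_\delta,\pi(I_j)]}\min\Big\{1,\frac{\int_Jw\,d\pi}{Tj\delta\,m^2}\Big\}\,dm .$$

**4°. Summation.** Since $\pi(\beta^4)\lesssim1$,
$$\sum_j\min\{\pi(I_j),m_\delta\}\lesssim\inf_{v>0}\Big(\frac{v\,m_\delta}{\delta}+v^{-4}\Big)\lesssim(\delta_0/\delta)^{12/5}.$$
These terms contribute $O(\delta_0^2)$ to (11).

We bound $D_{\delta,j}$ in two ways. First, enlarge $J$ to $I_j$ and use $\int_0^\infty\min\{1,A/m^2\}\,dm=2\sqrt A$. The Cauchy–Schwarz inequality and (6) give
$$\sum_jD_{\delta,j}\lesssim\frac1{\sqrt T}\sum_j\frac1{j\delta}\Big(\int_{I_j}\beta w\,d\pi\Big)^{1/2}\lesssim\frac1{\delta\sqrt T}\Big(\int_{\beta>\delta}\beta w\,d\pi\Big)^{1/2}\lesssim\frac{\min\{1,\delta^{-3/2}\}}{\delta\sqrt T}.$$
The contribution to (11) is $O(T^{-1/2})$.

Second, $\pi(V)\lesssim1$ implies $\int_Jw\,d\pi\lesssim mW\ln^2T$ for $m\gtrsim T^{-2}$. Hence $D_{\delta,j}\lesssim W\ln^3T/(Tj\delta)$. The sums over $j$ and over $\delta\le v_T$ each add one logarithm, so the contribution is also $O(W\ln^5T/T)$. ∎

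### B.3 Proof of Proposition 3.3

**1°.** The term $T^{-2/3}$ follows from the classical construction. Divide $[0,1]$ into intervals of length $h\asymp T^{-1/3}$. On each, let $r$ be either zero or a tent with slopes $\pm1/2$, and let $r=0$ elsewhere.

These maps have $W^2\le2$. Their invariant densities are bounded below on $[0,1]$, and their invariant laws are within $h$ of $N(0,1)$ in total variation. For a common initial law, switching one tent changes the trajectory law by $O(Th^3)$ in Kullback–Leibler divergence. With a small constant in $h$, Assouad's lemma gives a risk $\gtrsim h^2$.

**2°.** We may now assume that $m=\lfloor\min\{\tau,T\}\rfloor$ exceeds a large constant. Let $\theta=m^{-1/2}$ and
$$r_y(u)=\min\{(u-\theta)_+,\,y\},\qquad0<y\le\infty.$$
The process $Q^y_t=r_y(\eta_t)$ obeys the queueing recursion $Q_{t+1}^y=r_y(Q^y_t+\zeta_{t+1})$, and $\eta_{t+1}=Q^y_t+\zeta_{t+1}$.

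Following Loynes, start all these recursions from zero in the remote past, with common noises. Their monotone limits are stationary and satisfy $Q^y\le Q^\infty$. The variable $Q_t^\infty$ is distributed as the maximum of a Gaussian random walk with drift $-\theta$, so
$$\Pr(Q_t^\infty>v)\le e^{-2\theta v}. \tag{12}$$
In particular, $W^2\le1+m/2\le\tau$ for every $y$.

We compare the maps $r_z$ and $r_{z+1}$. They produce identical observations if $Q^\infty$ vanishes at some time in $[-25m,-1]$ and stays at most $z$ on $[-25m,T]$.

If the first condition fails, then $Q^\infty_{-25m-1}$ plus a sum of $25m$ noises exceeds $25\sqrt m$. By (12) and Markov's inequality, this has probability at most $(1/2+5)/25<1/4$.

If the second condition fails, consider the first time at which $Q^\infty>z$. Each of the next $m$ values exceeds $z-1/\theta$ with conditional probability at least $1/2$. Counting such values by (12) gives
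$$\frac m2\Pr\Big(\max_{-25m\le t\le T}Q^\infty_t>z\Big)\le28\,T\,e^{2-2\theta z}.$$
Choose $z$ so that $e^{-2\theta z}=cm/T$ with $c$ small. The observations then coincide with probability at least $1/2$.

**3°.** Let $y\in\{z,z+1\}$ and $U=Q_0^y+\zeta_1-\theta$, so that $Q_1^y$ is $U$ clipped to $[0,y]$. Write $U_-=\max\{-U,0\}$. Stationarity of the mean gives $\mathbf EU_-\ge\theta$. Since $\mathbf Ee^{2\theta(\zeta_1-\theta)}=1$, stationarity also gives
$$\mathbf E[e^{2\theta U}-e^{2\theta y};\,U>y]=\mathbf E[1-e^{-2\theta U_-}].$$

Given $Q_0^y$, the variable $U$ is normal with unit variance and mean in $[-1,y]$. Its overshoot above $y$ is stochastically dominated by $|\zeta_1|$. The left side is therefore $\lesssim\theta e^{2\theta y}\Pr(U>y)$.

The mean excess of $U_-$ over any nonnegative level is bounded, so $\mathbf EU_-^2\lesssim\mathbf EU_-$. For small $\theta$, the right side is at least $2\theta\mathbf EU_--2\theta^2\mathbf EU_-^2\ge\theta^2$. We conclude that
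$$\Pr(Q_1^y=y)\gtrsim\theta e^{-2\theta y}\gtrsim\sqrt m/T.$$

Both invariant densities are consequently $\gtrsim\sqrt m/T$ on $[z+2,z+3]$, where $r_{z+1}-r_z=1$. For any estimate, the two losses $\mathcal H$ sum to $\gtrsim\sqrt m/T$. Together with 2°, this proves the bound. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

**1°.** On $\mathbf R^p\times\mathbf R^p$, consider the indefinite form
$$[(u,y),(u',y')]=\langle u,u'\rangle-\langle y,y'\rangle .$$
Let $\mathsf z(u)=(u,r(u))$. Nonexpansiveness says that $[z-z',z-z']\ge0$ for any two points of this graph. For independent $z=\mathsf z(\eta)$ and $z'=\mathsf z(\eta')$, that quantity has mean $2p$. By (2), $\mathbf E|[z,z]|=\pi(|q|)\le3p$. Polarization gives
$$\mathbf E\big|[\mathsf z(\eta),\mathsf z(\eta')]\big|\le4p. \tag{13}$$

Let $S$ be the linear span of the graph, of dimension $d\le2p$. Since $\pi$ has a positive density, the set
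$$Z=\{\mathbf E[g(\eta)\mathsf z(\eta)]:|g|\le1\}$$
is a symmetric convex body in $S$. By (13), the form is bounded by $4p$ in absolute value on $Z\times Z$.

By John's theorem, there are coordinates on $S$ in which $Z$ lies between the centered balls of radii $1$ and $\sqrt d$. After a rotation, the form is $\sum_j\lambda_jz^{(j)}z'^{(j)}$. The two inclusions give $|\lambda_j|\le4p$ and $\mathbf E|\mathsf z^{(j)}(\eta)|\le\sqrt d$. Hence the seminorm defined by $\|z\|^2=\sum_j|\lambda_j|(z^{(j)})^2$ satisfies
$$|[z,z']|\le\|z\|\,\|z'\|,\qquad\mathbf E\|\mathsf z(\eta)\|\lesssim1. \tag{14}$$

**2°.** At most $p$ of the $\lambda_j$ are positive. For two graph points,
$$\|z-z'\|^2\le2\sum_{\lambda_j>0}\lambda_j(z^{(j)}-z'^{(j)})^2 .$$
For $0<\delta\le1$, the part of the graph with $\|z\|\le1/\delta$ therefore has a $\delta$-net of $O(\delta^{-2p})$ graph points $z_i$. Order them by increasing $\|z_i\|$.

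For each $i$, minimize $\|(u,y)-z_i\|^2$ over those $y$ with $(u,y)\in S$. This least-squares problem is feasible for every $u$. Its value is a polynomial in $u$ of degree at most two, which we write as $Q_i(u)+\delta^2$. It has an affine minimizer $y=A_i(u)$. These data, with an arbitrary last affine map, define $f\in\mathcal F_N$ with $N\lesssim\delta^{-2p}$.

Suppose that $z=\mathsf z(u)$ has $\|z\|\le1/\delta$. Some net point is within $\delta$ of $z$. The first index $i$ with $Q_i(u)\le0$ therefore exists, and it satisfies $\|z_i\|\le\|z\|+\delta$. The point $\widehat z=(u,f(u))$ has $\|\widehat z-z_i\|\le\delta$. Using $[z-z_i,z-z_i]\ge0$ and (14), we get
$$|f(u)-r(u)|^2=-[z-\widehat z,z-\widehat z]\le2\delta\|z-z_i\|+\delta^2\le4\delta\|z\|+3\delta^2 .$$
By (14), this has mean $O(\delta)$, and the remaining $u$ have mass $O(\delta)$. Thus $\mathcal H(f)\lesssim\delta$, and we take $\delta\asymp N^{-1/(2p)}$. ∎

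### C.2 Proof of Proposition 4.2

**1°. Upper bound.** We may assume that $n$ is large. Keep $m\asymp n/\ln n$ pairs $(\eta_t,\eta_{t+1})$, separated by gaps of $\lceil C\tau\ln n\rceil$ steps. Replace the pairs one at a time by independent copies. By Lemma 2.1 integrated against $\pi$, their joint law is within $1/n$ in total variation of that of $m$ i.i.d. pairs. Since $\mathcal H\le1$, we may treat them as independent.

Let $\ell(v)=1-e^{-|v|^2/2}$. Choose $\widehat r\in\mathcal F_N$ to minimize the empirical mean of $\ell(\eta_{t+1}-f(\eta_t))$ up to $1/m$. The excess loss $g_f(u,y)=\ell(y-f(u))-\ell(y-r(u))$ satisfies
$$|g_f|\le\min\{1,|f-r|\},\qquad\mathbf Eg_f=2^{-p/2}\int\big(1-e^{-|f-r|^2/4}\big)\,d\pi\asymp\mathcal H(f).$$
In particular, $\mathbf Eg_f^2\lesssim\mathbf Eg_f$.

Whether $g_f(u,y)$ exceeds a given level is determined by the signs of $2N+1$ polynomials of degree at most two in the $O(N)$ parameters of $f$. By [17], the class $\{g_f\}$ has pseudo-dimension $D\lesssim N\ln(eN)$.

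We use the standard oracle inequality, which follows from [18, Theorem 3.3] and the entropy bound for VC classes. Consider a $[-1,1]$-valued class of pseudo-dimension at most $D$ whose members satisfy $\mathbf Eg^2\le B\,\mathbf Eg$, with $B\ge1$. Then an empirical minimizer up to $1/m$ has expected risk at most $2\inf_g\mathbf Eg+CBD\ln m/m$. This gives
$$\mathbf E\mathcal H(\widehat r)\lesssim N^{-1/(2p)}+\frac{N\ln(eN)\ln^2n}{n}.$$
Take $N\asymp(n/\ln^3n)^{2p/(2p+1)}$.

**2°. Lower bounds.** Let $k=p-1$ and $a^2=2k/\tau\le1/2$. For a $\frac12$-Lipschitz function $h:\mathbf R^k\to[0,1]$, define
$$r_h(v,u_p)=\big(\sqrt{1-a^2}\,v,\ h(av)\big).$$
This is a strict contraction with $W^2\le\tau/2+2\le\tau$.

Write $\eta_t=(v_t,\eta_{t,p})$. The process $y_t=av_t$ is a Gaussian autoregression that does not depend on $h$, and its invariant law is $\gamma=N(0,I_k)$. The last coordinate is $\eta_{t,p}=h(y_{t-1})+\zeta_{t,p}$. Hence, in the coordinates $(av,u_p)$, every invariant law dominates $c\,\gamma\otimes\mathrm{Leb}_{[0,1]}$. Changing $h$ on a set $A$ leaves the observations unchanged unless one of $y_{-1},\dots,y_{T-1}$ lies in $A$.

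Let $0<\delta\le1$ and $A\subset\{|y|\le C/\delta\}$, and let $A^\delta$ be the $\delta$-neighborhood of $A$. Given $y_t\in A$, the increment $y_{t+j}-y_t$ has mean of norm at most $Cja^2/\delta$ and covariance at most $ja^2I_k$. Thus $y_{t+j}\in A^\delta$ with probability at least $1/2$, for each $0\le j\le c\delta^2/a^2$. Counting the visits to $A^\delta$ from the first visit to $A$ onward gives
$$\Pr(A\text{ is visited})\lesssim n\,\delta^{-2}\gamma(A^\delta). \tag{15}$$

Consider disjoint boxes $A$ with sides between $\delta$ and $1$, on each of which the density of $\gamma$ varies by a bounded factor. Suppose that each is visited with probability at most $1/2$. Take $h=\frac12\sum_A\omega_A\operatorname{dist}(\cdot,A^c)$, with independent fair bits $\omega_A$. Comparing the two values of each bit, as in Assouad's lemma, yields
$$\mathfrak R_p(T,\tau)\gtrsim\delta^2\sum_A\gamma(A). \tag{16}$$

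First take the single box $A=[z,z+\delta]\times[0,1]^{k-1}$, with $z\ge1$ and $\delta=1/z$. Then $\gamma(A^\delta)\asymp\gamma(A)\asymp\delta e^{-z^2/2}$. Choose $z\asymp\sqrt{\ln n}$ so that $n\delta^{-2}\gamma(A)$ is a small constant. By (15) and (16), the risk is $\gtrsim\delta^4/n\asymp1/(n\ln^2n)$.

For $p\ge5$, divide $[0,1]^k$ instead into cubes of side $\delta$. By (15), we may take $\delta\asymp n^{-1/(k-2)}$. Then (16) gives a risk $\gtrsim n^{-2/(p-3)}$. ∎
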